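# A Single Sign Change as the Source of SAM's Lower Simplicity Bias in Linear Attention

Claude

*Autonomous unpublished manuscript*

## Abstract

How much machinery does it take to show that sharpness-aware minimization (SAM) spreads its training time over features more evenly than gradient descent (GD)? For multi-head linear self-attention, Gangavarapu et al. (2026) proved that the normalized early learning times have strictly larger entropy under SAM. Their argument uses a block Hessian, the monotonicity of a quotient of integrals, a majorization lemma, and the strict Schur-concavity of entropy. We prove the same theorem without any of these. SAM's ascent step merely shifts the active weight by a constant, which gives the dynamics. The difference of the two normalized time sequences then changes sign exactly once, and the inequality $\log x\ge 1-1/x$ finishes the proof. The same argument shows that the entropy increases strictly with the perturbation radius, with or without a Taylor expansion of the SAM update.

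## 1. Introduction

Linear attention trained from small weights learns the eigenvectors of the data covariance one after another, and the weak directions take the longest (Zhang et al., 2025). Gangavarapu et al. (2026) measure this simplicity bias by the entropy of the fractions of time spent on the features. Their main result, Theorem 4.4 of that paper, says that this entropy is larger for SAM than for GD early in training. Although the statement concerns two explicit lists of one-dimensional integrals, its proof passes through majorization theory. This prompts a question: *can the entropy inequality be read directly from the integrals?*

In this work, we show that it can. The original proof divides one time sequence by the other and studies the quotient. We normalize the sequences and subtract them. The difference is a single integral whose integrand is first negative and then positive. Hence GD gives a smaller share of its time than SAM to the features before some index, and a larger share to the features after it. The later features already have the largest shares, so this transfer lowers the entropy.

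The complete proof consists of two short steps, given in Appendix A.2, and calls on no auxiliary lemma. To keep the paper self-contained, we also derive the integrands from the attention model, without computing a Hessian.

## 2. Related work

**Feature Learning under SAM.** SAM was introduced by Foret et al. (2021). Its tendency to balance features has been studied by Springer et al. (2024) and, for two-layer convolutional networks, by Nguyen et al. (2024). Moon et al. (2026) analyze SAM flows on diagonal linear networks, where the $\ell_\infty$ variant shifts balanced weights by a constant, much as in our Theorem 4.1.

The closest work is Gangavarapu et al. (2026), which builds on the ansatz and the GD equation of Zhang et al. (2025). The early-training SAM equation, the entropy criterion and the main theorem are due to Gangavarapu et al., and theirs is the only earlier proof we know. From that proof we retain the observation that the learning times increase with the feature index.

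**Entropy Comparisons.** The quotient step of the original proof is an instance of the monotone l'Hospital rule (see Pinelis, 2002). The passage from monotone quotients to majorization goes back to Marshall et al. (1967).

Our ingredients also have classical roots. Comparing distributions through the sign changes of their difference is the idea behind the cut criterion of Karlin and Novikoff (1963). Splitting an entropy difference into a relative entropy and a linear term is standard. Ho and Verdú (2010) and Yu (2012, Lemma 2) obtain the resulting relative-entropy bound under a majorization hypothesis.

Our contribution is to observe that the learning-time integrals display the sign change directly, and that this makes the linear term positive summand by summand. None of the results above is used as a black box.

## 3. Preliminaries

We work in the setting of Zhang et al. (2025) and Gangavarapu et al. (2026).

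**Data Model.** Draw $\mathbf x_1,\dots,\mathbf x_N,\mathbf x_q\sim\mathcal N(0,\Sigma)$ and $\mathbf w_\star\sim\mathcal N(0,I_d)$ independently. The labels are $y_n=\mathbf w_\star^\top\mathbf x_n$, and the target is $y_q=\mathbf w_\star^\top\mathbf x_q$. The input matrix $X$ has columns $(\mathbf x_n,y_n)$ for $n\le N$, followed by $(\mathbf x_q,0)$. The covariance $\Sigma$ has orthonormal eigenvectors $\mathbf e_i$, called features, with eigenvalues $\lambda_1>\dots>\lambda_d>0$. We write

$$
\hat\Sigma=\frac1N\sum_{n=1}^N\mathbf x_n\mathbf x_n^\top,
\qquad
b_i=\lambda_i+\frac{\lambda_i+\operatorname{Tr}\Sigma}{N}.
$$

**Linear Attention with Rank-One Heads.** The prediction $\hat y_q$ is the bottom-right entry of

$$
X+\frac1N\sum_{j=1}^H W_j^V XX^\top (W_j^K)^\top W_j^Q X .
$$

Here $W_j^V$ has last row $(\mathbf 0^\top,v_j)$, while $W_j^K=(\mathbf k_j^\top,0)$ and $W_j^Q=(\mathbf q_j^\top,*)$. The unspecified entries do not affect the prediction. Multiplying out gives

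$$
\hat y_q=\mathbf w_\star^\top\hat\Sigma A\,\mathbf x_q,
\qquad
A=\sum_{j=1}^H v_j\mathbf k_j\mathbf q_j^\top. \tag{1}
$$

**Gradient Flow.** The parameters are $W=(v_j,\mathbf k_j,\mathbf q_j)_{j\le H}$, and the loss is $\mathcal L(W)=\mathbb E[(y_q-\hat y_q)^2]$. GD is modeled by the flow $\tau\dot W=-\frac12\nabla\mathcal L(W)$ with $\tau>0$.

**One Active Head at a Time.** While feature $i\le\min\{H,d\}$ is being learned, the ansatz of Zhang et al. (2025) sets

$$
(v_j,\mathbf k_j,\mathbf q_j)=
\begin{cases}
b_j^{-1/3}\,(1,\mathbf e_j,\mathbf e_j), & j<i,\\
v\,(1,\mathbf e_i,\mathbf e_i), & j=i,\\
0, & j>i.
\end{cases} \tag{2}
$$

Call this point $W_i(v)$. These points form a line, $W_i(v)=W_i(0)+v\,\mathbf n_i$, where $\mathbf n_i$ equals $(1,\mathbf e_i,\mathbf e_i)$ in head $i$ and vanishes elsewhere. In particular, $\|\mathbf n_i\|=\sqrt3$.

## 4. Comparing Feature Learning under SAM and GD

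We recall the SAM flow, reduce it to a scalar equation, and then compare the learning times. All proofs are in Appendix A.

### 4.1 The SAM Flow

SAM with radius $\rho>0$ evaluates the gradient after a normalized ascent step:

$$
\tau\dot W=-\frac12\nabla\mathcal L\left(W+\rho\,\frac{\nabla\mathcal L(W)}{\|\nabla\mathcal L(W)\|}\right). \tag{3}
$$

*First-order SAM*, the version analyzed by Gangavarapu et al. (2026), replaces the right side by its Taylor polynomial of degree one in $\rho$. Throughout, we put $\delta=\rho/\sqrt3$.

### 4.2 SAM Shifts the Scalar Dynamics of GD

The gradient at a point of the line (2) is parallel to that line, so the ascent step stays on it.

**Theorem 4.1** (Dynamics of the active head). *Let $g_i(v)=\lambda_i^2v^2(1-b_iv^3)$. At $W_i(v)$ with $0<v<b_i^{-1/3}$, all three flows are parallel to $\mathbf n_i$, and they reduce to*

$$
\begin{aligned}
\textbf{GD:}\quad &\tau\dot v=g_i(v),\\
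\textbf{SAM:}\quad &\tau\dot v=g_i(v-\delta),\\
\textbf{First-order SAM:}\quad &\tau\dot v=g_i(v)-\delta g_i'(v).
\end{aligned}
$$

Each right side is the sum of a part of degree two in $(v,\delta)$ and a part of degree five. The early-training model of Gangavarapu et al. keeps the part of degree two. For GD and first-order SAM, respectively, this gives

$$
\tau\dot v=\lambda_i^2v^2,
\qquad
\tau\dot v=\lambda_i^2\,(v^2-2\delta v). \tag{4}
$$

These are the two equations of their Theorem 4.2.

### 4.3 SAM Spreads Its Learning Time More Evenly

**Entropy of the Learning Times.** For positive times $t=(t_1,\dots,t_M)$ with total $T$, define

$$
\operatorname{Entropy}(t)=-\sum_{i=1}^M\frac{t_i}{T}\log\frac{t_i}{T}.
$$

Larger entropy is interpreted as lower simplicity bias. The times are measured between the same endpoints as in the original theorem.

**Assumption 4.2** (Early phase). The model learns $M\ge2$ features. Under both optimizers, head $i$ starts from $\varepsilon_i>0$ and ends its early phase at $u_i=c\lambda_i^{-1/3}$, for a common constant $c>0$. The initialization is small enough that $\varepsilon:=\max_i\varepsilon_i<u_1$.

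The conditions $M\ge2$ and $\varepsilon<u_1$ are tacit in the original statement. For $M=1$ both entropies vanish, and $\varepsilon<u_1$ says that every learning time is positive. Integrating (4) from $\varepsilon$ to $u_i$ gives the times in the main theorem.

**Theorem 4.3** (Lower simplicity bias of SAM; Gangavarapu et al., 2026, Theorem 4.4). *Under Assumption 4.2, let $0<\rho<\frac{\sqrt3}{2}\varepsilon$ and*

$$
t_i^{\rm GD}=\int_\varepsilon^{u_i}\frac{\tau\,dv}{\lambda_i^2v^2},
\qquad
t_i^{\rm SAM}=\int_\varepsilon^{u_i}\frac{\tau\,dv}{\lambda_i^2v^2-\frac{2\rho}{\sqrt3}\lambda_i^2v},
\qquad i=1,\dots,M.
$$

*Then*

$$
\operatorname{Entropy}(t^{\rm SAM})>\operatorname{Entropy}(t^{\rm GD}).
$$

The original hypothesis $\rho<\frac{\sqrt3}{2}\varepsilon_i$ implies ours, because $\varepsilon_i\le\varepsilon$. The proof in Appendix A.2 also yields the following.

**Corollary 4.4** (Monotonicity in the radius). *Under Assumption 4.2, $\operatorname{Entropy}(t^{\rm SAM})$ is strictly increasing in $\rho$ on $[0,\frac{\sqrt3}{2}\varepsilon)$. If the times are computed instead from the early-training equation of unexpanded SAM, $\tau\dot v=\lambda_i^2(v-\delta)^2$, their entropy is strictly increasing in $\rho$ on $[0,\sqrt3\,\varepsilon)$. In both cases $\rho=0$ is GD.*

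> ***Remark.*** In (4), SAM moves at the fraction $1-2\delta/v$ of the speed of GD. The proof uses only that this fraction is positive, is the same for every feature, and increases strictly with $v$.

## 5. Conclusion

We proved the entropy inequality of Gangavarapu et al. (2026) from one sign change in the difference of the normalized learning times. The argument also compares any two admissible radii and covers the unexpanded SAM update. Like the original theorem, these results concern the early-training equations under the ansatz (2). They do not bound the error of those modeling approximations.

## Impact Statement

This work simplifies the proof of an existing theorem. It introduces no new method, model or dataset.

## Appendix A. Proofs of the Theorems

Section A.1 derives the integrands from the model. Section A.2 is the entire proof of the main theorem and can be read independently.

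### A.1 The Shifted Dynamics: Proof of Theorem 4.1

**Step 1: The gradient on the line.** This step rederives the GD equation of Zhang et al. (2025). By (1), the residual is $\mathbf w_\star^\top(I-\hat\Sigma A)\mathbf x_q$. Therefore

$$
\mathcal L=\mathbb E\operatorname{Tr}\big[(I-\hat\Sigma A)\Sigma(I-\hat\Sigma A)^\top\big],
\qquad
G:=-\tfrac12\nabla_A\mathcal L=\Sigma^2-\mathbb E[\hat\Sigma^2]\,A\,\Sigma .
$$

The Gaussian fourth moment $\mathbb E[(\mathbf x\mathbf x^\top)^2]=2\Sigma^2+(\operatorname{Tr}\Sigma)\Sigma$ gives

$$
\mathbb E[\hat\Sigma^2]=\Sigma^2+\frac{\Sigma^2+(\operatorname{Tr}\Sigma)\Sigma}{N}=\sum_{j=1}^d\lambda_jb_j\,\mathbf e_j\mathbf e_j^\top .
$$

At $W_i(v)$ we have $A=\sum_{j\le i}v_j^3\mathbf e_j\mathbf e_j^\top$. Hence $G$ is symmetric, and $G\mathbf e_j=\lambda_j^2(1-b_jv_j^3)\mathbf e_j$ for $j\le i$.

By the chain rule, the component of $-\frac12\nabla\mathcal L$ in head $j$ is $(\mathbf k_j^\top G\mathbf q_j,\ v_jG\mathbf q_j,\ v_jG^\top\mathbf k_j)$. It vanishes for $j>i$ because the weights are zero, and for $j<i$ because $b_jv_j^3=1$. For $j=i$ it equals $g_i(v)(1,\mathbf e_i,\mathbf e_i)$. Thus

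$$
-\tfrac12\nabla\mathcal L(W_i(v))=g_i(v)\,\mathbf n_i\qquad\text{for every }v\in\mathbb R. \tag{5}
$$

**Step 2: The ascent step.** For $0<v<b_i^{-1/3}$ we have $g_i(v)>0$, so the normalized gradient is $-\mathbf n_i/\sqrt3$. The ascent point in (3) is therefore $W_i(v-\delta)$. Applying (5) at that point gives $\tau\dot W=g_i(v-\delta)\,\mathbf n_i$. Its Taylor polynomial of degree one in $\rho$ is $(g_i(v)-\delta g_i'(v))\,\mathbf n_i$. ∎

### A.2 One Sign Change: Proof of Theorem 4.3

Let $T^{\rm GD}$ and $T^{\rm SAM}$ be the total times, and put $p_i=t_i^{\rm GD}/T^{\rm GD}$ and $s_i=t_i^{\rm SAM}/T^{\rm SAM}$. The hypotheses give $0<2\delta<\varepsilon<u_1<\dots<u_M$, so all these numbers are positive. Raising $i$ enlarges both the integrand and the interval defining $t_i^{\rm SAM}$, so $s_1<\dots<s_M$.

**Step 1: The difference changes sign once.** Subtracting the integrals,

$$
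p_i-s_i=\frac{\tau}{\lambda_i^2}\int_\varepsilon^{u_i}h(v)\,\frac{dv}{v^2},
\qquad
h(v)=\frac1{T^{\rm GD}}-\frac1{T^{\rm SAM}\,(1-2\delta/v)}, \tag{6}
$$

and $h$ is strictly increasing on $[\varepsilon,\infty)$. Since $\sum_ip_i=\sum_is_i$, there is a least index $k$ with $p_k\ge s_k$. The $k$-th integral is nonnegative, which forces $h(u_k)>0$. Extending that integral beyond $u_k$ therefore makes it strictly positive. Hence

$$
p_i<s_i\quad\text{for }i<k,
\qquad
p_i>s_i\quad\text{for }i>k. \tag{7}
$$

**Step 2: The entropy gap is positive.** Because $\sum_i(p_i-s_i)\log s_k=0$,

$$
\operatorname{Entropy}(t^{\rm SAM})-\operatorname{Entropy}(t^{\rm GD})
=\sum_{i}p_i\log\frac{p_i}{s_i}+\sum_{i\ne k}(p_i-s_i)\log\frac{s_i}{s_k}.
$$

By $\log x\ge1-1/x$, the first sum is at least $\sum_i(p_i-s_i)=0$. The second sum is nonempty, since $M\ge2$. Each of its terms is positive, because by (7) and the ordering of the $s_i$, both factors have the sign of $i-k$. ∎

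### A.3 Varying the Radius: Proof of Corollary 4.4

Consider two equations $\tau\dot v=\lambda_i^2f(v)$ and $\tau\dot v=\lambda_i^2\tilde f(v)$. Suppose that $f$ and $\tilde f$ are positive and continuous on $[\varepsilon,\infty)$, and that $\tilde f/f$ is strictly increasing there. In (6), replace $v^2$ by $f(v)$ and $1-2\delta/v$ by $\tilde f(v)/f(v)$. The rest of Section A.2 is unchanged, and it shows that the times of the second equation have strictly larger entropy.

Now take radii $\rho<\tilde\rho$ in the stated range, and let $\tilde\delta=\tilde\rho/\sqrt3$. For first-order and unexpanded SAM, respectively, $\tilde f/f$ equals

$$
1-\frac{2(\tilde\delta-\delta)}{v-2\delta}
\qquad\text{and}\qquad
\left(1-\frac{\tilde\delta-\delta}{v-\delta}\right)^2 .
$$

In the first case $2\tilde\delta<\varepsilon$, and in the second $\tilde\delta<\varepsilon$. In each case the speeds are positive and their ratio is strictly increasing on $[\varepsilon,\infty)$. ∎

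Table 1 records what replaces each part of the original argument.

**Table 1: Summary of the two proofs**

| Task | Gangavarapu et al. (2026), Appendix C | This paper |
|---|---|---|
| Derive the SAM equation | Compute six Hessian blocks, evaluate them on the ansatz, and multiply by the gradient | Substitute $v-\delta$ in (5) |
| Compare the times | Bound a quotient of integrals, then differentiate it | Read the sign of the integral (6) |
| Order the distributions | Prove a majorization lemma using running weighted averages | Not needed |
| Compare the entropies | Cite strict Schur-concavity | Apply $\log x\ge1-1/x$ |
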